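# A 7/2-Power Law for the Error of the Run-Based LP Model of a Pumped Storage Unit under Random Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The single-unit commitment problem with a pumped storage unit (PSU-1UC) has a compact linear programming (LP) model, built from pumping and turbining runs, which was proposed as its convex hull. The model balances water only on average at each switch, so it is a relaxation. This paper determines how large its error typically is. We fix a ramp-limited unit with a continuously adjustable pump, a positive minimum output, a positive switching cost, and a minimum turbining time of at least two periods. The daily price vectors are independent and share a Gaussian or similarly regular law with full support. As the reservoir capacity $U$ grows, the long-run error per period is of order $U^{-7/2}$, up to logarithmic factors. To the same precision, the LP overvalues the unit by as much as $U^{-1/2}$ extra units of reservoir would earn. Its run-by-run reservoir bounds remove only a vanishing share of the error of a simpler averaged model.**

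***Index Terms*—Single Unit Commitment, Pumped Storage Units, Convex Hull, Integrality Gap, Average-Case Analysis**

## I. Introduction

The single-unit commitment problem (1UC) asks for the most profitable schedule of one unit at given prices. It is the subproblem of Lagrangian decomposition and the basis of convex hull pricing, so a compact LP description of it is valuable.

For a thermal unit such a description exists. Ref. [2] solved the problem as a shortest path over "on" intervals, and [3] turned recursions of this kind into integral LP models.

Ref. [1] carried the construction over to a pumped storage unit (PSU). Its Proposition 2 states that the resulting LP is the convex hull, and its tests on 100 day-ahead instances reported relative errors of about $10^{-4}\%$. That LP, however, only equates weighted sums of reservoir levels at a switch, and Section IV gives a six-period instance on which it is not exact. Ref. [4] attached individual boundary levels to the runs. This gave an exact LP of possibly exponential size, and a grid model whose error is linear in the grid step. For storage with exclusive charging and discharging, [5] studied the convex hull and [6] gave conditions for an exact relaxation.

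Typical integrality gaps are understood mainly for programs with few constraints and independent columns. Ref. [7] bounded the gap of a random knapsack problem with $n$ items by $O(\log^2 n/n)$. Refs. [8]–[10] extended this bound to several constraints, with a factor that grows with their number.

However, a reservoir imposes one constraint per period, and these bounds do not apply to it. We know of no result on the typical error of the LP in [1], or on its dependence on the reservoir size. The knapsack analogy even suggests the wrong answer. A randomly moving level takes about $U^2$ periods to cross the reservoir, and a gap of $U^{-2}$ per crossing would give $U^{-4}$ per period. Under Assumptions 1 and 2 below and for large $U$, the contributions are as follows.

i) We prove that the long-run error per period lies between $cU^{-7/2}$ and $U^{-7/2}$ times a power of $\log U$. The lower bound comes from rare pairs of times, about $U$ periods apart, at which the reservoir is pushed to empty and between which an indivisible turbining run does not fit.

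ii) We place the LP between its neighbors. Bounding only the average level adds an error of at most $U^{-4}$, and replacing the reservoir by a constant water value gives an error of $U^{-2}$, both up to logarithms.

Several tools are borrowed. Repairing a rounded solution with variables of small reduced cost goes back to [7], [8]. The behavior of the water value is familiar from convex storage models [11], and the exponent 2 has a counterpart for taut strings [12]. The isolation argument follows [13], the use of a correlation inequality for survival probabilities follows [14], and the Lyapunov method is standard [15].

Section II states the models and assumptions. Section III proves the result. Section IV discusses two cases, and Section V concludes.

## II. MIP and LP Models of the PSU-1UC

### A. The MIP Model

A *schedule* $\omega$ splits the periods $1,\dots,T$ into alternating runs. The first is a pumping run and the last is a turbining run.

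- A turbining run lasts at least $T^p$ periods. Its outputs $P_t\in[P^{\min},P^{\max}]$ change by at most $V^p$ per period, and its first and last outputs are at most $\overline V^p$.
- A pumping run lasts at least $T^q$ periods. Its inputs $Q_t\in[0,Q^{\max}]$ obey the same rules with $V^q$ and $\overline V^q$. As in [1], idling is pumping with $Q_t=0$.

Let $x_t=1$ when the unit is turbining and $x_t=0$ otherwise. Let $C^s$ be the sum of the start-up and shut-down costs. The profit at prices $\pi_t$ is

$$r(\omega)=\sum_t\big[\pi_t(P_t-Q_t)-aP_t-bx_t\big]-C^s\cdot\#\{\text{turbining runs}\}. \tag{1}$$

The two reservoirs of [1] hold a constant total volume, so one level with range $[0,U]$ describes both. The flow and the level are

$$f_t=\eta^qQ_t-\eta^pP_t,\qquad y_t=U/2+\sum_{s\le t}f_s. \tag{2}$$

A schedule is *feasible* if $0\le y_t\le U$ for all $t$ and $y_T=U/2$. These boundary conventions allow horizons to be concatenated. The mixed-integer program (MIP) maximizes $r$ over feasible schedules.

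### B. Three Relaxations

The *LP model* is model (13) of [1] with the above conventions. It sends one unit of weight through the network whose arcs are runs and whose nodes are switches. Each run has its own powers and its own levels in $[0,U]$. At each switch, the weighted sum of the final levels of the runs that end equals the weighted sum of the initial levels of the runs that start. We say that the water is *pooled* there.

The *averaged model* (AV) optimizes over convex combinations of schedules, called *mixtures*. It requires only the mean level to lie in $[0,U]$ and to end at $U/2$. Summing over runs shows that AV relaxes LP. Ref. [1] bounds the last level of a run only after pooling. That variant lies between LP and AV, so our estimates cover it too.

The third relaxation prices the water. For water values $w=(w_t)$, let $\mathcal L_w(\omega)=r(\omega)+\sum_tw_tf_t$. A schedule is *$w$-optimal* if it maximizes $\mathcal L_w$ among all schedules, feasible or not. A scalar $w$ denotes a constant vector. Define

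$$\Psi(w)=\max\mathcal L_w+\frac U2\sum_t|w_{t+1}-w_t|.$$

Summation by parts gives, for every feasible schedule or mixture,

$$\Psi(w)-r=\big[\max\mathcal L_w-\mathcal L_w\big]+\sum_t\big[(w_{t+1}-w_t)^+(U-y_t)+(w_t-w_{t+1})^+y_t\big]\ge0. \tag{3}$$

For constant $w$, the bound $\Psi(w)$ is computed by a dynamic program (DP) over runs, as in [1], with no reservoir state.

### C. Assumptions

**Assumption 1:** $0<P^{\min}\le\min\{P^{\max},\overline V^p\}$ and $T^p\ge2$. The parameters $C^s,Q^{\max},V^p,V^q,\overline V^q,\eta^p,\eta^q$ are positive.

**Assumption 2:** The price vectors of successive days, each of $D$ periods, are independent and identically distributed (i.i.d.). Their law has finite second moments and a continuous positive density on $\mathbb R^D$. The conditional density of each price, given the others, is bounded by a constant.

Every nondegenerate Gaussian law qualifies, with any daily profile and any correlation within the day. Merging days preserves Assumption 2, so we may take $D$ as large as needed. In particular, every day then has a feasible schedule when $U$ is large.

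All the optimal values are superadditive over days. By Kingman's theorem, their averages per period converge almost surely to constants $z^{\rm MIP}(U)\le z^{\rm LP}(U)\le z^{\rm AV}(U)$. For scalar $w$, let $\varphi(w)=\lim\max\mathcal L_w/T$. This function is convex and tends to infinity with $|w|$. Put $z^{\rm DP}=\min_w\varphi(w)$.

## III. Error of the LP Model under Random Prices

Below, $c$ and $C$ are positive constants that depend only on the unit and the price law, and may change from line to line. The symbol $\tilde O$ also hides a fixed power of $\log U$.

**Theorem 1:** Under Assumptions 1 and 2, for all sufficiently large $U$,

$$cU^{-7/2}\le z^{\rm LP}-z^{\rm MIP}\le\tilde O(U^{-7/2}), \tag{4a}$$

$$0\le z^{\rm AV}-z^{\rm LP}\le\tilde O(U^{-4}), \tag{4b}$$

$$cU^{-2}\le z^{\rm DP}-z^{\rm AV}\le\tilde O(U^{-2}). \tag{4c}$$

The value $z^{\rm MIP}$ is bounded above. It is also bounded away from zero, since the unit can idle and run a closed cycle only on days with suitably extreme prices. Hence (4a) also gives the order of the relative error used in [1].

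We first normalize. If $w^*$ minimizes $\varphi$, adding $w^*\sum_tf_t$ to $r$ changes no feasible profit, so we may assume $w^*=0$. After a constant shift of the prices, a pumping period earns $-\pi_tQ_t$ and a turbining period earns $(\pi_t-\alpha)P_t-b$ for some $\alpha\in\mathbb R$. Let $h=\max\{\eta^pP^{\max},\eta^qQ^{\max}\}$, so that $|f_t|\le h$.

### A. Decomposition into Independent Blocks

For fixed modes $(x_t)$, the admissible powers form a polytope. At a vertex, each power is a bound plus an integer multiple of a ramp limit, so it lies in a finite set independent of $T$. Call the vertices *grid schedules*. Every schedule is a convex combination of grid schedules with the same modes. Since $P^{\min}>0$, the net powers $P_t-Q_t$ determine the schedule.

There is also a constant $k_0$ such that any beginning of a schedule can be joined to any ending across a gap of at least $k_0$ periods. One ramps down, completes the current run, idles for $T^q$ periods, and does the reverse.

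**Proposition 1:** For each $M_0$ there is an $M$ with the following property. Let $|w_t|\le1$, and let an interval $I$ of any length be flanked on both sides by $k_0$ periods with $|\pi_t|\le M_0$.

(a) Suppose all prices in $I$ are at most $-M$, except possibly one with $|\pi_t|\le M_0$. Then every $w$-optimal schedule pumps at $Q^{\max}$ in the nonexceptional periods of $I$.

(b) If all prices in $I$ are at least $M$, every $w$-optimal schedule turbines at $P^{\max}$ throughout $I$.

A grid schedule that violates the conclusion can be improved by at least 1 within $I$ and its flanks.

**Proof:** Impose the stated power on $I$ and reconnect in the flanks. No period with an extreme price loses, and a violating one gains at least $cM-C$. The flanks, the exceptional period and the new switches lose an amount bounded in terms of $M_0$. Finally, every optimal schedule is a convex combination of optimal grid schedules. (Q.E.D.)

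Call such an interval a pumping or turbining *core*. A pumping core of $T^q$ periods with no exceptional period is a *wall*. The two sides of a wall are optimized independently.

Consider a price pattern made of a wall, a turbining core and a second wall, with their flanks. Perturb it slightly so that the $0$-optimal schedule between the walls is unique. That schedule contains a switch from turbining to pumping. Place the pattern so that this switch falls at midnight, and take $D$ so large that the pattern covers less than half of each adjacent day.

There are finitely many grid schedules between the walls. Hence, for some $0<\varepsilon_0\le\min\{1,1/\eta^q\}$, the same schedule stays optimal by a fixed margin for all $|w_t|\le\varepsilon_0$ and all prices in a small box around the pattern.

A midnight is a *reset* if the prices around it lie in this box and an independent fair coin shows heads. The improvements just described act on disjoint patterns. Therefore, if $|w_t|\le\varepsilon_0$ and a schedule $\omega$ omits the switch at $s$ resets, then

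$$\max\mathcal L_w-\mathcal L_w(\omega)\ge cs. \tag{5}$$

The stretches between consecutive resets are called *blocks*. For $|w_t|\le\varepsilon_0$, the $w$-optimal schedules are exactly the concatenations of $w$-optimal schedules of the blocks.

A reset is an intersection of independent conditions on the day before, the day after and the coin. The blocks are therefore i.i.d., and their length $n$ has exponential tails. Because of the coins, the block density is bounded below on every compact set of price sequences, of a given number of days, that begin and end as the box prescribes.

For each fixed scalar $\theta$, a block almost surely has a unique $\theta$-optimal schedule. Denote its net flow by $X(\theta)$. Optimal net flows are nondecreasing in $\theta$. The $0$-optimal schedule $\omega^\circ$ is called *nominal*, and $X=X(0)$. The *stiffness* of the block is the largest $\rho$ such that

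$$r(\omega^\circ)-r(\omega)\ge\rho\,\|f(\omega)-f(\omega^\circ)\|_1\quad\text{for all its schedules }\omega. \tag{6}$$

If $\rho>\max|w_t|$, then $\omega^\circ$ is the only $w$-optimal schedule.

**Proposition 2:** $\Pr(\rho\le x\mid n)\le Cn^2x$ for all $x>0$. Moreover, $\mathbb EX=0$ and $|\mathbb EX(\theta)|\le C|\theta|$.

**Proof:** Let $g$ be the profit difference between the two best grid schedules. By convexity it suffices to check (6) on grid schedules, so $\rho\ge g/(2hn)$.

The two best schedules differ in some period $t$. Fix all other prices. For each grid value of $P_t-Q_t$, the best profit is affine in $\pi_t$ with that value as slope. Two of these finitely many functions are within $x$ of each other only on a set of $\pi_t$ of measure at most $Cx$.

Now condition on the coins and on which parts of the box each day satisfies. This determines $n$, keeps the days independent, and inflates the law of each day by a bounded factor. A union bound over $t$ gives $\Pr(g\le x\mid n)\le Cnx$, which proves the first claim.

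By the renewal-reward theorem, $\varphi(\theta)=\mathbb E[\max\mathcal L_\theta]/\mathbb En$ for $|\theta|\le\varepsilon_0$, with the maximum taken over one block. That maximum is $hn$-Lipschitz in $\theta$ and almost surely has derivative $X$ at $0$. As $0$ minimizes $\varphi$, we get $\mathbb EX=0$. The last claim follows from $|X(\theta)-X|\le2hn\mathbf 1\{\rho\le|\theta|\}$. (Q.E.D.)

### B. Three Special Blocks

**Proposition 3:**

(a) *Valves.* There is $v>0$ such that, for every interval $I\subset[-\varepsilon_0,\varepsilon_0]$, with probability at least $c|I|$ a block is a valve with threshold $\vartheta\in I$. This means that it has a period $s$ whose flow, in every $w$-optimal schedule with $|w_t|\le1$, can be varied over a range of length $v$ without changing other periods. Raising this flow by one unit changes $\mathcal L_w$ by $w_s-\vartheta$.

(b) *Valleys.* There is $C_0$ such that, for all large $A,A'$, with positive probability a block is a valley of type $(A,A')$. This means that its nominal level falls by $A\pm C_0$ from its start to its minimum and then rises by $A'\pm C_0$ to its end, and that $\rho\ge\rho_0(A,A')>0$.

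(c) *Lumps.* For every $J\ge1$ there are $\gamma_0$, $n_J$ and $c_J>0$ such that, for all small $\delta$, with probability at least $c_J\delta$ a block is a lump. This means that its length is $n_J$ and that, for some $|\theta|\le\delta/2$, it has $\theta$-optimal schedules with net flow at least $\gamma_0+J$ and with net flow at most $\gamma_0-J$. Moreover, every schedule with net flow in $[\gamma_0-J,\gamma_0+J]$ loses at least $c_J$ in $\mathcal L_\theta$.

**Proof:** (a) Take a pumping core with an interior exceptional period $s$, and put $\vartheta=\pi_s/\eta^q$. Both neighbors of $s$ pump at $Q^{\max}$, and $T^p\ge2$ forces $s$ to be a pumping period. Thus $Q_s$ is free in $[(Q^{\max}-V^q)^+,Q^{\max}]$.

(b) Take a turbining core followed by a pumping core, with suitable lengths and a bounded number of other periods. The stiffness is almost surely positive.

(c) The best advantage of turbining over pumping in one period at price $p$ is

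$$\sigma(p)=\max_{P^{\min}\le P\le P^{\max}}\{(p-\alpha)P-b\}-(-p)^+Q^{\max}.$$

This function is continuous and strictly increasing, and has a zero $p_\infty$. Let $|p-p_\infty|\le1$ and fix $k\ge\max\{k_0,Q^{\max}/V^q\}$. Between two walls, put $k$ periods at price $\min\{p,0\}$, then a *window* of $\nu$ periods at price $p$, and then $k$ more periods at price $\min\{p,0\}$. Complete the block with a bounded number of periods.

Between the walls, some pure pumping profile $Q^{\rm off}$ earns the best pumping reward in every period. It equals $Q^{\max}$ throughout if $p\le0$. If $p>0$, it vanishes in the window and ramps in the periods of price zero.

Let $\Delta(p)$ be the best gain over $Q^{\rm off}$ among schedules that turbine between the walls. A schedule with $j\ge1$ turbining periods gains at most $j\sigma(p)^+-C^s$, so $\Delta(p_\infty)<0$. Turbining through nearly the whole window gives $\Delta(p)\ge\nu\sigma(p)-C$. For large $\nu$, the continuous function $\Delta$ therefore has a zero $p>p_\infty$, with $0<\sigma(p)\le C/\nu$. In particular $p\ne0$ for large $\nu$.

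At these prices there are two classes of optimal schedules. Those that do not turbine between the walls equal $Q^{\rm off}$ in the window. The others turbine in at least $C^s/\sigma(p)\ge c\nu$ periods. They never pump more than $Q^{\rm off}$ in the window, because for $p>0$ replacing $Q$ by $\min\{Q,Q^{\rm off}\}$ would be admissible and strictly better. So the second class has a net flow lower by at least $c\nu-C$, and sells at least $c\nu-C$ more net energy in the window. Fix $\nu$ large, and choose $\gamma_0$ so that $[\gamma_0-J,\gamma_0+J]$ lies strictly between the net flows of the two classes.

Let $F_+$, $F_0$ and $F_-$ be the maxima of $\mathcal L_\theta$ over net flows at least $\gamma_0+J$, within $[\gamma_0-J,\gamma_0+J]$, and at most $\gamma_0-J$. They are Lipschitz in $(\pi,\theta)$, with $F_0=-\infty$ allowed. At the constructed prices and $\theta=0$ we have $F_+=F_->F_0$, so $F_0\le\min\{F_+,F_-\}-c$ nearby.

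Near that point, the maximizers defining $F_\pm$ are close to the two classes. Hence $F_+-F_-$ strictly decreases when all window prices are raised together. It changes sign on a short segment in this direction, and on all nearby parallel segments. By the Lipschitz property and Fubini's theorem, the prices with $|F_+-F_-|\le J\delta$ at $\theta=0$ have measure at least $c\delta$. Since $F_+-F_-$ increases in $\theta$ at rate at least $2J$, for such prices it vanishes at some $|\theta|\le\delta/2$. (Q.E.D.)

Valleys show that $\operatorname{Var}X>0$. A valve with threshold in $(0,\theta)$ has $X(\theta)\ge X+v$, and symmetrically for $-\theta$. Hence

$$\mathbb EX(\theta)\ge c\theta,\qquad\mathbb EX(-\theta)\le-c\theta\qquad(0<\theta\le\varepsilon_0). \tag{7}$$

### C. Water Values of the Averaged Model

Put

$$\Lambda=\lceil\log^2U\rceil,\qquad\varepsilon=\Lambda/U,\qquad m=\lfloor U/(20h\Lambda)\rfloor,\qquad N=\lceil U^5\rceil.$$

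A block is *soft* if $\rho\le\varepsilon$, which has probability $O(\varepsilon)$. A *segment* of $N$ consecutive blocks is *good* if the following conditions hold.

- **(G1)** Every block has at most $\Lambda$ periods.
- **(G2)** Over every interval of blocks, $\sum X_i(\varepsilon)>-U/4$ and $\sum X_i(-\varepsilon)<U/4$. Over the whole segment, $\sum X_i(\varepsilon)>0>\sum X_i(-\varepsilon)$. Over at most $U^{3/2}$ consecutive blocks, $|\sum X_i|\le U/4$.
- **(G3)** Any $\lceil U\rceil$ consecutive blocks include at most $\Lambda^2$ soft ones.
- **(G4)** Any $\ell\ge m$ consecutive blocks include at least $\Lambda^4$ valves with thresholds in any given subinterval of $[-\varepsilon_0,\varepsilon_0]$ of length $\Lambda^5/\ell$.

A segment fails to be good with probability smaller than every power of $1/U$. Indeed, (7) gives $\mathbb Ee^{-\lambda X(\varepsilon)}\le1$ for $\lambda=c\varepsilon$, so a given sum is at most $-U/4$ with probability at most $e^{-c\Lambda}$. The other conditions follow from the exponential tails and from Chernoff and Bernstein bounds. The union bounds involve polynomially many events, using a grid of threshold intervals for (G4).

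**Proposition 4:** Regard a good segment as a horizon of its own. It has an AV-feasible mixture with level $y$, and water values $|w_t|\le\varepsilon$, such that:

- every block uses a mixture of $w$-optimal schedules;
- $w_{t+1}>w_t$ only if $y_t=U$, and $w_{t+1}<w_t$ only if $y_t=0$.

By (3), its profit is $\Psi(w)$.

**Proof:** Optimize over mixtures in each block, and allow water to be added or discarded in any period at a cost of $\varepsilon$ per unit. LP duality gives multipliers $|w_t|\le\varepsilon$ with the two stated properties. Water is added only where $w_t=\varepsilon$ and discarded only where $w_t=-\varepsilon$.

Suppose $w=\varepsilon$ on a maximal interval $I$ of periods. The level before $I$ is $U$, or $U/2$ if $I$ starts the segment. The level after $I$ is $0$, or $U/2$ if $I$ ends it. No water is discarded in $I$. So $\sum_If_t\le0$ if $I$ is the whole segment, and $\sum_If_t\le-U/2$ otherwise. The first case contradicts (G2). In the second case (G1) and (G2) give $\sum_If_t>-U/4-2h\Lambda$, again a contradiction. The value $-\varepsilon$ is excluded symmetrically, so no water is added or discarded. (Q.E.D.)

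Fix such a pair $(y,w)$ on each good segment. Blocks that are not soft use their nominal schedules.

### D. Rounding the Averaged Solution

A block is *near* if $y$ comes within $\kappa=10h\Lambda$ of $0$ or $U$ in it, endpoints included. An *excursion* is a maximal interval of blocks that are not near. The water value is constant on an excursion. An excursion is *long* if it has at least $m$ blocks and *short* otherwise. Define:

- $N_0$, the number of soft near blocks;
- $N_1$, the number of soft blocks in short excursions;
- $\Sigma$, the sum of $1/\ell$ over long excursions, where $\ell$ is the number of blocks.

**Proposition 5:** On a good segment, the LP has a solution of profit at least $\Psi(w)-\tilde O(N_0/U)$. The MIP has one of profit at least $\Psi(w)-\tilde O\big((N_0+N_1)/U+\Sigma\big)$.

**Proof:** A valve with $\vartheta>w_s$ is at the bottom of its range in every $w$-optimal schedule and can be raised. One with $\vartheta<w_s$ is at the top and can be lowered. We use two operations.

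*1) Rounding a long excursion of $\ell$ blocks.* Go through the blocks in order. From each mixture, pick a schedule whose net flow is at most the mean if the accumulated deviation from $y$ is nonnegative, and at least the mean otherwise. The deviation is at most $2h\Lambda$ at block boundaries and at most $4h\Lambda$ everywhere.

Cancel the final deviation with valves of the excursion whose thresholds are within $\Lambda^5/\ell$ of the water value. By (G4), half the range of each valve suffices. The total deviation is at most $6h\Lambda<\kappa$, so the level stays feasible. The net flow of the excursion is unchanged and the picked schedules are $w$-optimal. The loss is therefore only that of the valves, which is $\tilde O(1/\ell)$.

*2) Repairing a soft block $B$ outside the long excursions.* The first and last $m$ blocks of the segment are not near, so they lie in long excursions. Thus $B$ has $m$ blocks on each side. Suppose $y\le U/2$ at the start of $B$; the other case is symmetric. Then $y\le0.6U$ on these $2m+1$ blocks.

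Raise the level by $2h\Lambda$ with valves in the $m$ blocks before $B$. Replace the mixture in $B$ by any one of its schedules. Cancel the remaining offset with valves in the $m$ blocks after $B$. Use thresholds in $(\varepsilon,\varepsilon+\Lambda^5/m]$ for raising and in $[-\varepsilon-\Lambda^5/m,-\varepsilon)$ for lowering. The offset always lies in $[0,4h\Lambda]$. Both $\mathcal L_w$ and $\sum w_tf_t$ change by $\tilde O(1/U)$, and hence so does the profit.

Repairs can be superposed. By (G3), each block is involved in at most $\Lambda^2$ of them. By (G4), each repair needs at most $v/(2\Lambda^2)$ from any valve, so no valve is exhausted. Positive offsets occur only where $y\le0.6U$ and negative ones only where $y\ge0.4U$. Their total size is at most $4h\Lambda^3$, so feasibility is preserved.

For the MIP, round all long excursions and repair the remaining $N_0+N_1$ soft blocks.

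For the LP, repair only the $N_0$ soft near blocks. Each remaining mixture lies in a block whose mean level is more than $\kappa$ from both bounds. Each of its schedules, started from the common level, stays within $2h\Lambda$ of the mean and hence in $[0,U]$. All of them switch at the next reset, where the LP pools their water. (Q.E.D.)

**Proposition 6:** Set $N_0=N_1=\Sigma=0$ on segments that are not good. Then

$$\mathbb EN_0=\tilde O(NU^{-3}),\qquad\mathbb EN_1=\tilde O(NU^{-5/2}),\qquad\mathbb E\Sigma=\tilde O(NU^{-7/2}).$$

**Proof:** The net flow of $y$ in a block lies between $X^-$ and $X^+$, where $X^\pm=X\pm2hn\mathbf 1\{\text{soft}\}$. Each of $X^+$ and $-X^-$ has a mean $\mu\in[0,C\varepsilon]$, variance at least $c$, and uniformly exponential tails.

*1) A survival bound.* Let $S_k$ be a random walk from $0$ with either of these step laws. Let $\tau$ be its first time below $-x$, where $0\le x=\tilde O(1)$. We claim that

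$$\Pr(\tau>k)=\tilde O(q(k)),\qquad q(k)=(k+1)^{-1/2}+U^{-1}. \tag{8}$$

The second and fourth moments give $\mathbb ES_k^+\ge c\sqrt k$. Both $(S_k+x)^+$ and $\mathbf 1\{\tau>k\}$ are increasing functions of the steps. Harris' inequality and Wald's identity therefore give

$$c\sqrt k\,\Pr(\tau>k)\le\mathbb E[S_k+x;\ \tau>k]\le x+\mu\,\mathbb E(\tau\wedge k)+C\log(k+1).$$

The last term bounds the expected largest step, and hence the overshoot. Let $B$ be the maximum of $\sqrt k\Pr(\tau>k)$ over $1\le k\le c'\varepsilon^{-2}$. Then $\mathbb E(\tau\wedge k)\le1+2B\sqrt k$ in this range. For small $c'$ the term containing $B$ is absorbed on the left, so $B=\tilde O(1)$. Monotonicity in $k$ gives (8).

*2) Near blocks.* Suppose block $i$ is near $0$; the bound $U$ is symmetric. The levels at its ends are at most $\kappa'=\kappa+h\Lambda$. Since $y\ge0$, all partial sums of $X^+_{i+1},X^+_{i+2},\dots$ and of $-X^-_{i-1},-X^-_{i-2},\dots$ within the segment are at least $-\kappa'$.

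These two events are independent of each other and of block $i$. Moreover, $\sum_iq(i-1)q(N-i)=O(N/U^2)$. The expected number of near blocks is thus $\tilde O(N/U^2)$. Requiring block $i$ to be soft adds a factor $O(\varepsilon)$, which bounds $\mathbb EN_0$.

*3) Excursions.* By (G1)–(G3), the level moves by at most $U/4+\tilde O(\sqrt U)$ over $U^{3/2}$ blocks. An excursion of $\ell\le U^{3/2}$ blocks therefore lies between two blocks that are near the same bound, say $0$. Summed over its position, the survival events outside these two blocks contribute $\tilde O(N/U^2)$, as before.

Inside the excursion, three conditions hold:

- the forward partial sums of $X^+$ are at least $-\kappa'$;
- the backward partial sums of $-X^-$ are at least $-\kappa'$;
- $|\sum X_i|=\tilde O(1+\ell/U)$, by (G3).

Apply (8) to the first and last thirds of the excursion. Given these, apply the Berry–Esseen bound to the sum over the middle third. The three conditions then have probability $\tilde O(\ell^{-3/2}(1+\ell/U))$.

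If a specified block of the excursion is soft, delete it. The other $\ell-1$ blocks satisfy the same conditions with all thresholds relaxed by $3h\Lambda$, so we gain an independent factor $O(\varepsilon)$. Finally, the number of excursions longer than $U^{3/2}$ is at most one more than the number of near blocks. Hence

$$\mathbb EN_1=\tilde O\Big(\frac N{U^2}\sum_{\ell<m}\ell\,\varepsilon\,\ell^{-3/2}\Big),\qquad\mathbb E\Sigma=\tilde O\Big(\frac N{U^2}\Big[\sum_{m\le\ell\le U^{3/2}}\frac{1+\ell/U}{\ell^{5/2}}+U^{-3/2}\Big]\Big).$$

These are the stated bounds. (Q.E.D.)

### E. Traps That No Schedule Can Avoid

We now construct price configurations that cost every feasible schedule an amount of order $1/U$ and occur with frequency of order $U^{-5/2}$. The next proposition controls the level inside blocks as well as at their boundaries.

**Proposition 7:** Let $(\xi_k,R_k)$ be i.i.d. with $|\xi|\le R$, $\Pr(R>x)\le Ce^{-cx}$ and $\operatorname{Var}\xi\ge c$. Let $S_k=S_0+\xi_1+\dots+\xi_k$, and call step $k$ *tame* if $R_k\le\sqrt{S_{k-1}}$. There are $K\ge4$ and $c_1>0$, depending only on these constants, such that the following hold when $H$ is large and $|\mathbb E\xi|\le c_1/H$.

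(a) If $2K\le S_0\le H$, then with probability at least $c/H$ the walk exceeds $H$ within $CH^2$ steps, all tame, without falling below $K$.

(b) If $S_0=2K$, then with probability at least $c/H$ the walk first falls below $K$ after between $cH^2$ and $CH^2$ steps, all tame, without exceeding $3H$.

**Proof:** Stop the walk at an untame step, and give the test functions below the value $0$ in that case.

(a) Let $u(x)=x+x^2/H+1/x$. For $K\le x\le H$ we have $u\le3x$ and $|u'|\le3$. A tame step stays in $[x/2,2x]$, where $u''\ge2/H+1/(4x^3)$. Taylor's formula gives

$$\mathbb E[u(x+\xi);\text{ tame}]-u(x)\ge c\Big(\frac1H+\frac1{x^3}\Big)-\frac{3c_1}H-Cxe^{-c\sqrt x}\ge\frac{c'}H$$

when $c_1$ is small and $K$ is large. Let $\tau$ be the time of the first untame step or exit from $[K,H]$, and let $p$ be the probability of a tame exit above $H$. We have $u\le u(K)$ at a lower exit and $u\le3H$ at an upper one. Also $u(S_0)\ge u(K)+1$. Optional stopping gives

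$$1+c'\,\mathbb E\tau/H\le3Hp.$$

Thus $p\ge1/(3H)$, and Markov's inequality gives $\Pr(\tau>CH^2)\le p/2$ for large $C$.

(b) By (a) and the Markov property, it suffices to succeed with constant probability from a point of $(H,H+\sqrt H]$. Use $\bar u(x)=(1-x/(3H))^2+1/x$ on $[K,3H]$. Here $\bar u\le2$, $|\bar u'|\le1/H+3H/x^3$ and $\bar u''=2/(9H^2)+2/x^3$. The same computation gives a drift of at least $c'/H^2$.

The starting value exceeds $1/3$. The value is $O(1/H)$ at an upper exit and at most $2$ at a lower one. So a tame lower exit has probability at least $1/8$, and the expected stopping time is $O(H^2)$. By Markov's inequality, the time exceeds $CH^2$ with probability at most $1/32$. By Kolmogorov's inequality, the walk falls below $K$ within $cH^2$ steps with probability at most $1/32$. (Q.E.D.)

Let $\delta=c_2/U$, where $c_2$ is so small that $|\mathbb EX(\pm\delta)|\le c_1/U$. We apply Proposition 7 with $R=hn$ to three step laws: $-X(\delta)$, $X(-\delta)$, and $X$ conditioned on $\rho>\delta$. Its constants are uniform over these laws for large $U$.

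Put $J=2K+2C_0+1$ and take $\gamma_0,n_J$ from Proposition 3(c). Fix a large $A$ such that $A$ and $A+\gamma_0$ exceed $C_0+2K+hn_J$. A *trap* is an interval of blocks with a *reference level* $\tilde y$, built as follows.

*1) The center.* It starts with a valley $V_1$ of type $(A,A)$ and ends with a valley $V_2$ of type $(A+\gamma_0,A)$. Between them lie one lump $G$ and $\ell$ blocks with $\rho>\delta$. With $G$ omitted, the nominal net flows of these $\ell$ blocks form a walk $S$ as in Proposition 7(b), with $H=\sqrt U$, which first falls below $K$ at step $\ell$.

Outside $G$, the reference level follows the nominal schedules, and it has minimum $0$ in both $V_1$ and $V_2$. This prescribes the net flow of $G$:

$$\gamma=(\text{fall of }V_2)-(\text{rise of }V_1)+2K-S_\ell,\qquad|\gamma-\gamma_0|\le J-1.$$

In $G$, the reference level follows a mixture of two $\theta$-optimal schedules with net flow $\gamma$, where $\theta$ is the value in Proposition 3(c). Tameness and the choice of $A$ give $0<\tilde y=O(\sqrt U)$ between the valleys.

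*2) The arms.* Continue $\tilde y$ to the left of $V_1$ along $\delta$-optimal schedules, and to the right of $V_2$ along $(-\delta)$-optimal schedules. In each direction, its values at the block boundaries must form a walk as in Proposition 7(a), with $H=U$. The arm ends at the first boundary where $\tilde y>U$. By tameness, $\tilde y>0$ throughout the arms.

**Proposition 8:** The expected number of traps contained in a segment is at least $cNU^{-5/2}$. Each block belongs to at most four traps and to at most two centers.

**Proof:** *1) Frequency.* Fix the index of $G$, at least $CU^2$ blocks from the ends of the segment. By independence, the following factors multiply:

- the lump contributes $c\delta$, and the valleys contribute a constant;
- the walk $S$ contributes $cU^{-1/2}$, since requiring $\rho>\delta$ of at most $CU$ blocks costs only $(1-C\delta)^{CU}\ge c$;
- there are at least $cU$ positions for $G$ within the walk;
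- each arm contributes $c/U$.

The product is $cU^{-5/2}$.

*2) Overlap.* Call the union of the left arm and the center the *left part* of the trap. Let $Y$ be the cumulative flow of the $\delta$-optimal schedules, shifted to have minimum $0$ in $V_1$. Then $Y=\tilde y$ before $G$. After $G$, we have $Y\ge\tilde y+1$ at block boundaries, because $X(\delta)\ge\gamma+1$ in $G$ and $X(\delta)\ge X(-\delta)$ in the right arm. Consequently:

- $Y>0$ throughout every block of the trap with $\rho>\delta$, other than $V_1$;
- $Y>U$ at both ends of the trap, while $Y\le U$ at all other block boundaries of the left part.

Suppose the left part contains the first valley $V_1'\ne V_1$ of another trap. The function belonging to that trap is $Y-y'$, with $y'>0$ by the first property. It is less than $U$ at all boundaries between $V_1'$ and $V_1$. By the second property, the other trap extends far enough to contain $V_1$. There $Y-y'$ takes a negative value, contradicting the first property.

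The symmetric statement holds for right parts and second valleys. Two distinct traps cannot share $V_1$. Their second valleys would differ, because $G$ is the only block of a center with $\rho\le\delta$, and the earlier second valley would lie in the other center. Likewise they cannot share $V_2$.

Thus each left part is an interval that contains its own first valley and that of no other trap. At most two such intervals share a block. The same holds for right parts. (Q.E.D.)

A trap in a good segment is *clean* if it contains no soft near block. A segment has at most $N$ traps, so segments that are not good contribute negligibly. Since $4\mathbb EN_0=\tilde O(NU^{-3})$, the expected number of clean traps per segment is still at least $cNU^{-5/2}$.

Let the center of a trap consist of the periods $t_1+1,\dots,t_2$. Consider a schedule that switches from turbining to pumping at all resets of the center, including $t_1$ and $t_2$. Its *local loss* $\mathcal E$ is the sum of its losses in $\mathcal L_w$ on the blocks of the center, plus the terms $t=t_1,\dots,t_2$ of the sum in (3).

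**Proposition 9:** For large $U$, every such schedule $\hat\omega$ with level $\hat y\in[0,U]$ has $\mathcal E\ge\delta/2$ on a clean trap.

**Proof:** *1) The water value drops across the center.* We show that

$$w_{t_1}\ge\delta,\qquad w_{t_2+1}\le-\delta. \tag{9}$$

Suppose $w_{t_1}<\delta$. Let $s$ be the earliest time of the left arm such that $w_t<\delta$ for all $s<t\le t_1$. If $s$ is the start of the arm, then $y_s\le U<\tilde y_s$. Otherwise $w_{s+1}<w_s$, so $y_s=0<\tilde y_s$.

Compare $y$ and $\tilde y$ from $s$ to $t_1$. In blocks that are not soft, their flows agree in every period. A soft block is not near, so $s$ is not interior to it and $w$ is constant on it. That constant is less than $\delta$, so the net flow of $y$ there is at most that of $\tilde y$. Hence $y_{t_1}<\tilde y_{t_1}$.

The valley $V_1$ is not soft, so both levels follow its nominal schedule. Then $y$ becomes negative in $V_1$, a contradiction. The second inequality is symmetric.

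*2) Comparison with the reference.* Summation by parts gives

$$\mathcal E=\text{const}-r+w_{t_1}y_{t_1}-w_{t_2+1}y_{t_2},$$

where $r$ and $y$ now denote the profit and level, on the center, of the schedule or mixture being evaluated. The reference mixture has $\mathcal E\ge0$, and it is $\theta$-optimal in every block of the center. Put $d=\hat y-\tilde y$, and let $\lambda_i$ be the loss of $\hat\omega$ in $\mathcal L_\theta$ on block $i$. Subtracting the two expressions yields

$$\mathcal E(\hat\omega)\ge\sum_i\lambda_i+(w_{t_1}-\theta)\,d_{t_1}+(\theta-w_{t_2+1})\,d_{t_2}. \tag{10}$$

By (9), both coefficients lie in $[\delta/2,2\varepsilon]$.

For $i\ne G$, let $\Delta_i$ be the $\ell_1$ distance between the flows of $\hat\omega$ and the nominal flows on block $i$. By (6), $\lambda_i\ge(\delta/2)\Delta_i$. In the valleys, $\lambda_i\ge(\rho_0-\delta/2)\Delta_i\ge(\delta+2\varepsilon)\Delta_i$ for large $U$.

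Since $\hat y\ge0$ where $\tilde y=0$, we have $d_{t_1}\ge-\Delta_{V_1}$ and $d_{t_2}\ge-\Delta_{V_2}$. The surplus in the valleys therefore pays for negative values of $d_{t_1}$ and $d_{t_2}$, and (10) gives

$$\mathcal E(\hat\omega)\ge\lambda_G+\frac\delta2\Big(|d_{t_1}|+|d_{t_2}|+\sum_{i\ne G}\Delta_i\Big)\ge\lambda_G+\frac\delta2\,|\hat\gamma-\gamma|.$$

Here $\hat\gamma$ is the net flow of $\hat\omega$ in $G$. If $|\hat\gamma-\gamma|\ge1$, we are done. Otherwise $|\hat\gamma-\gamma_0|\le J$, and $\lambda_G\ge c_J\ge\delta/2$. (Q.E.D.)

### F. Proof of Theorem 1

**Proof:** Group the blocks into successive segments, and let $T$ run through their ends. On good segments use the water values of Proposition 4. On the other segments, and before the first reset, use $w=0$ and any feasible schedule. By the Cauchy–Schwarz inequality, the expected contribution of a segment on the event that it is not good is smaller than every power of $1/U$.

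For the concatenated $w$, the bound $\Psi(w)$ is the sum of the bounds of the pieces, plus at most $\varepsilon U=\Lambda$ per joint. The joints add only $\tilde O(U^{-5})$ per period. The segments are i.i.d., so $\Psi(w)/T$ converges almost surely to a constant $\psi$. By (3) and Propositions 5 and 6,

$$z^{\rm AV}\le\psi,\qquad z^{\rm LP}\ge\psi-\tilde O(U^{-4}),\qquad z^{\rm MIP}\ge\psi-\tilde O(U^{-7/2}). \tag{11}$$

This proves (4b) and the upper bound in (4a).

*1) The lower bound in (4a).* Let $\hat\omega$ be any feasible schedule on the whole horizon, and put $\Gamma=\Psi(w)-r(\hat\omega)$. Suppose it omits the switch at $s$ resets, and let $N_c$ be the number of clean traps. By (3) and (5), $\Gamma\ge cs$.

Each reset lies in at most four centers, so Proposition 9 applies to at least $N_c-4s$ clean traps. On blocks at whose two ends $\hat\omega$ switches, we can substitute $w$-optimal schedules independently. Hence the losses on those blocks sum to at most the first bracket of (3). Each term of (3) is used by at most four traps, so

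$$4\Gamma\ge(N_c-4s)\,\delta/2.$$

Together the two inequalities give $\Gamma\ge c\delta N_c$. The law of large numbers yields $z^{\rm MIP}\le\psi-cU^{-7/2}$. With (11), this proves the lower bound.

*2) The bounds (4c).* The nominal schedules earn $z^{\rm DP}=\varphi(0)$ per period. The mixture of Proposition 4 differs from them only in soft blocks. Being $w$-optimal, it loses at most $2h\Lambda\varepsilon$ in each of these, and their frequency is $O(\varepsilon)$. This gives the upper bound.

For the lower bound, form groups of $\lceil U^2\rceil$ blocks. Put $w=-\beta/U$ on each group whose nominal net flow exceeds $3U$, and $w=0$ elsewhere. By the central limit theorem, a group is selected with probability at least a constant $p>0$. Relative to the nominal profit, a selected group changes $\Psi$ by at most

$$-3\beta+\beta+\frac{2h\beta}U\sum_in_i\mathbf 1\{\rho_i\le\beta/U\},$$

where the second term pays for the jumps of $w$. By Proposition 2, the expected change per group is at most $-2p\beta+C\beta^2$. This is a negative constant for a small fixed $\beta$, and (3) gives the bound. (Q.E.D.)

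**Corollary 1:** Under Assumptions 1 and 2, there is $C$ such that, for all large $U$,

$$z^{\rm MIP}\big(U+U^{-1/2}\log^{-C}U\big)<z^{\rm LP}(U)<z^{\rm MIP}\big(U+U^{-1/2}\log^{C}U\big).$$

**Proof:** The capacity enters AV only through right-hand sides, so $g(U)=z^{\rm DP}-z^{\rm AV}(U)$ is convex. Compare its slopes on $[U,U+1]$ with its chords over $[U/2,U]$ and $[U+1,U\log^{C'}U]$, for a large $C'$. By (4c), these slopes are negative and of size $U^{-3}$ up to powers of $\log U$. Enlarging the reservoir by $x\le1$ thus raises $z^{\rm AV}$ by $xU^{-3}$, up to such factors. The claim now follows from (4a) and (4b). (Q.E.D.)

**Discussions:** In the regime of Theorem 1, the results have the following consequences.

i) *Valuation.* The LP overstates the long-run profit for every large $U$. By Corollary 1, the excess is worth only a vanishing volume of reservoir, even in absolute terms.

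ii) *Formulation.* The separate level variables of each run are what distinguish LP from AV. By (4a) and (4b), they close at most a fraction $\tilde O(U^{-1/2})$ of the gap of AV. The construction in Section III-E shows why: the fractional decision of a trap is typically taken away from the bounds, and its water is pooled before they are reached.

iii) *Stronger models.* Any relaxation that lies between LP and AV has the same exponent. To improve it, a model must exclude the mixtures that pool water in this way.

## IV. Case Study

### A. The Unit of Ref. [1]

The unit tested in [1] has $P_t\in[40,130]$ MW, $Q_t\in[0,130]$ MW, minimum run times of 6 h, and ramp limits of 50 MW/h. With start-up ramp limits of 50 MW and any positive switching cost, it satisfies Assumption 1. Adding nondegenerate Gaussian noise to its daily price profile, independently each day, gives Assumption 2.

Theorem 1 therefore applies to this unit as its reservoir grows. The theorem is asymptotic and its constants are not estimated, so it does not predict the errors measured in [1] on 24 periods.

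### B. A Six-Period Instance

The mechanism of a trap can be checked by hand. Let $P^{\min}=P^{\max}=1$, $Q^{\max}=3$, $\eta^p=\eta^q=1$, $T^p=2$, $T^q=1$, $a=5$, $b=0$, $C^s=2$ and $U=6$, with nonbinding ramp limits. The prices are $(0,8,8,5,9,9)$.

Period 1 supplies up to three units of water for free, and the final run must cover periods 5 and 6. Table I lists all admissible modes, with p for turbining and q for pumping.

TABLE I. Best feasible profit for each choice of modes

| Modes in periods 2–4 | qqq | qqp | qpp | ppq | ppp |
|---|---|---|---|---|---|
| Profit | 6 | 6 | 1 | 5 | infeasible |

The MIP value is 6. The LP pumps three units in period 1, idles in period 4, and gives weight $1/2$ to each of qqq and ppq. The two branches reach the switch before period 5 with levels 6 and 4. They are pooled to level 5, and the final run returns the level to 3.

This solution earns 8, and the constant water value $w=2$ certifies that it is optimal. One spare unit of water has paid for half of a run that needs two.

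## V. Conclusion

The run-based LP model of the PSU-1UC is not exact, but under Assumptions 1 and 2 its long-run error per period is $U^{-7/2}$ up to logarithmic factors. A rounding procedure gives the upper bound. The matching lower bound comes from traps that occur with frequency of order $U^{-5/2}$ and each cost an amount of order $1/U$. It remains open to remove the logarithms, to treat prices that depend across days, and to find a compact model with a better exponent.
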